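# A Short Proof of Convergence with Positive Probability for Stochastic Automata in a Three Person Zero-Sum Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Okamura, Kanaoka, Okada and Tomita that three linear reward-inaction automata in a zero-sum game converge to a saddle point with positive probability. The proof rests on one inequality, which makes a high power of the probability of that play a submartingale. It holds for every learning parameter in $(0,1)$ and also covers their three kinds of equilibrium point. The play must have positive initial probability and give each player a positive chance of reward. Both conditions are necessary, except for a player who is certain of its part of the play from the start. For strict solutions, a second short argument shows that the probability of convergence tends to one as the parameter tends to zero.

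## 1. Introduction

Okamura, Kanaoka, Okada and Tomita [1] studied three automata which play an unknown zero-sum game using the linear reward-inaction scheme $L_{R-I}$. Their main result, Theorem 4 of [1], says that for a suitable parameter the automata converge to a saddle point with positive probability. Their Theorems 1–3 give the same conclusion for equilibrium points defined by dominance. For the saddle point they expand the expected change of its probability $Z$ into 64 terms, and argue that the first order part prevails when the parameter is small.

Another approach is to show that one choice may be repeated forever. The closest and simplest proof of this kind known to us is that of Lamberton, Pagès and Tarrès [2, Proposition 4 and Corollary 1(a)], for one automaton with two outputs. They describe the event of perpetual repetition by auxiliary independent variables and prove convergence on it. They then write its probability as the mean of a random infinite product and show that the product is positive. Jensen's inequality and a double series give an explicit bound. Related absorption results for games, under similar schemes, are due to Börgers and Sarin [3] and Chasparis [4, Proposition 4.1].

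Thus the phenomenon is known, and our bound is the several-player form of the bound in [2]. What this paper contributes is the proof. We replace $Z$ by a high power of $Z$, whose gain on a single play outweighs all possible losses on the other plays. Convergence, positivity and the explicit bound then follow together from a one-step inequality. The expansion of [1] is not needed, and neither are the path construction, infinite product and series of [2]. The general idea of bounding absorption probabilities by one-step inequalities goes back at least to Norman [5].

Sections 2 and 3 describe the automata and the game. In Section 4, Theorem 1 and its corollary give the four theorems of [1], under two conditions left unstated there: the solution has positive initial probability, and it can reward every player. The remaining results are supplements. Proposition 1 shows why the second condition is needed, and Theorem 2 treats strict solutions with a small parameter. Section 5 contains two examples.

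## 2. Formulation of the Automata

The automaton $A_l$ $(1\le l\le 3)$ has outputs $1,\dots,r_l$, where $r_l\ge2$. At instant $t=0,1,\dots$ it chooses an output $u_l(t)$ according to the probability vector $(p^l_1(t),\dots,p^l_{r_l}(t))$. The initial vectors are fixed. We put $R_l(t)=1$ if $A_l$ is then rewarded and $R_l(t)=0$ if it is penalized. The $L_{R-I}$ scheme with parameter $0<\beta<1$ is

$$p^l_i(t+1)=p^l_i(t)+\beta R_l(t)\bigl(\mathbf 1\{u_l(t)=i\}-p^l_i(t)\bigr). \tag{1}$$

We write $E_t$ for expectation given the history before the choices at instant $t$. The argument $t$ is omitted when no confusion can arise.

## 3. The Three Person Zero-Sum Game

Given the history, the automata choose independently. The triple $u=(u_1,u_2,u_3)$ is called a play, and $(i,u_{-l})$ denotes $u$ with its $l$th entry replaced by $i$. The payoffs satisfy

$$-1\le M^l(u)\le1,\qquad M^1(u)+M^2(u)+M^3(u)=0 .$$

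Given the history and the play $u$, the environment rewards $A_l$ with probability

$$c_l(u)=\tfrac12\bigl(1+M^l(u)\bigr). \tag{2}$$

The three responses need not be independent of one another.

For a fixed play $s$, put

$$x_l(t)=p^l_{s_l}(t),\qquad Z(t)=x_1(t)x_2(t)x_3(t),\qquad \pi(s)=\Pr\{Z(t)\to1\}.$$

Then $Z(t)$ is the conditional probability that $u(t)=s$. The automata *converge to $s$* if $x_l(t)\to1$ for every $l$, and $\pi(s)$ is the probability of this event.

By (1), a probability which is initially zero stays zero, so $Z(0)=0$ implies $\pi(s)=0$. **We assume from now on that $Z(0)>0$.** Then $x_l(t)>0$ for all $l$ and $t$.

## 4. Collective Behavior of the Automata

### EQUILIBRIUM POINTS AND SADDLE POINTS

We first recall the solutions considered in [1]. The notion of strictness is not needed for Theorem 1 or its corollary.

**(Definition 1)** Equilibrium points

Consider the inequality

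$$M^l(s_l,u_{-l})\ge M^l(u). \tag{3}$$

The play $s$ is an equilibrium point of the indicated type if, for some numbering of the players, (3) holds in the following cases.

- $E_I$: for all $l$ and $u$.
- $E_{II}$: for $l=1$ and all $u$, and for $l=2,3$ whenever $u_1=s_1$.
- $E_{III}$: for each $l$, whenever $u_k=s_k$ for all $k<l$.

It is *strict* if the required inequalities are strict whenever $u_l\ne s_l$.

**(Definition 2)** Saddle point

The play $s$ is a saddle point if, for every $l$,

$$M^l(s)=\min_{u_{-l}}M^l(s_l,u_{-l})=\max_i\min_{u_{-l}}M^l(i,u_{-l}).$$

It is *strict* if for every play $u\neq s$ there is an $l$ with $M^l(s_l,u_{-l})>M^l(s)$.

A *solution* is a play satisfying either definition.

### CONVERGENCE WITH POSITIVE PROBABILITY

**(Theorem 1)** Let $s$ be any play with $Z(0)>0$ and $\rho=\min_l c_l(s)>0$. For every $0<\beta<1$, $Z(t)$ converges almost surely to a limit in $\{0,1\}$, and

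$$\pi(s)\ge Z(0)^{1/(\beta\rho)}>0 .$$

*proof.* Fix $m>1/(\beta\rho)$ and put $n=1+m(1-\beta\rho)$, so that $0<n<m$. When $s$ is played, (1) and the weighted arithmetic-geometric mean inequality give

$$x_l(t+1)=\beta R_l+(1-\beta R_l)x_l\ \ge\ x_l^{\,1-\beta R_l}.$$

The play $s$ has probability $Z$. Discard all other plays and apply Jensen's inequality to the exponential function:

$$E_t\bigl[Z(t+1)^m\bigr]\ \ge\ Z\,E_t\Bigl[\prod_l x_l^{\,m(1-\beta R_l)}\Bigm| u=s\Bigr]\ \ge\ Z\prod_l x_l^{\,m(1-\beta c_l(s))}\ \ge\ Z^{\,n}. \tag{4}$$

Since $Z^n\ge Z^m$, the sequence $Z(t)^m$ is a bounded submartingale. Hence $Z(t)$ has an almost sure limit $Z_\infty$. Taking expectations and limits in (4) gives $E[Z_\infty^m]\ge E[Z_\infty^n]$. As $z^m<z^n$ for $0<z<1$, this forces $Z_\infty\in\{0,1\}$ almost surely. Therefore $\pi(s)=E[Z_\infty^m]\ge Z(0)^m$. Let $m$ decrease to $1/(\beta\rho)$. Q.E.D.

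Taking $s$ to be a solution, we obtain Theorems 1–4 of [1], with no restriction on the parameter.

**(Corollary 1)** Let $s$ be a saddle point or an equilibrium point $E_I$, $E_{II}$ or $E_{III}$. Suppose that $Z(0)>0$ and that $M^l(s)>-1$ for all $l$. Then, for every $0<\beta<1$, the automata converge to $s$ with positive probability.

Like [1], the proof uses the fact that a bounded submartingale converges almost surely. Even this can be avoided. Summing (4) gives $\sum_t E[Z(t)^n-Z(t)^m]\le1$, so almost surely $Z(t)$ has no limit point other than $0$ and $1$. It cannot have both, because $Z(t+1)\ge(1-\beta)^3Z(t)$.

The condition $M^l(s)>-1$ is not written in [1]. It is automatic for strict solutions (Proposition 2 below). A player with $x_l(0)=1$ keeps $x_l=1$, and the same proof works with that player omitted from the minimum defining $\rho$. For every other player the condition is necessary, so no valid case of the theorems of [1] is lost.

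**(Proposition 1)** If $M^l(s)=-1$ and $x_l(0)<1$ for some $l$, then $\pi(s)=0$ for every $0<\beta<1$.

The proof is in the Appendix.

### STRICT SOLUTIONS AND A SMALL PARAMETER

The argument of [1] uses the assertion, made after its eq. (27), that its first order term $H_1$ vanishes only at the saddle point. This is exactly strictness in the sense of Definition 2. In that case the argument also leads to $\pi(s)\ge Z(0)$ for small $\beta$, although this bound is not stated there. We now recover it and show that in fact $\pi(s)\to1$ as $\beta\to0$.

The exponential function used below is Norman's device [5]. Condition (5) is a weighted form of variational stability [6], and the product $W$ is a familiar Lyapunov function of the replicator dynamics [7].

**(Proposition 2)** For a strict solution $s$ there are weights $w_l\ge1$, all equal to $1$ in the case of a strict saddle point, such that

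$$h(u)=\sum_l w_l\bigl[M^l(s_l,u_{-l})-M^l(u)\bigr]>0\qquad\text{for all }u\ne s. \tag{5}$$

Moreover, $M^l(s)>-1$ for all $l$.

*proof.* For a strict saddle point, (5) follows from Definition 2 and $\sum_lM^l(u)=0=\sum_lM^l(s)$.

A strict equilibrium point of any type is a strict $E_{III}$. Let $d\in(0,2]$ be the least margin in its strict inequalities. Put $L=5/d$ and $(w_1,w_2,w_3)=(L^2,L,1)$. Let $l$ be the first index with $u_l\ne s_l$. In (5) the brackets before the $l$th vanish, the $l$th is at least $d$, and the later ones are at least $-2$. So $h(u)$ is at least $3L-2$, $3$ or $d$ for $l=1,2,3$, respectively, and these numbers are positive.

Finally, if $u$ differs from $s$ only in the $l$th entry, (5) gives $M^l(s)>M^l(u)\ge-1$. Q.E.D.

**(Theorem 2)** Let $s$ be a strict solution with $Z(0)>0$, and put $W(t)=\prod_l x_l(t)^{w_l}$. There are constants $\beta_0,\lambda>0$, depending only on the payoffs and $s$, such that for $0<\beta\le\beta_0$

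$$\pi(s)\ \ge\ \frac{1-e^{-\lambda W(0)/\beta}}{1-e^{-\lambda/\beta}}\ \ge\ \max\bigl\{W(0),\ 1-e^{-\lambda W(0)/\beta}\bigr\}. \tag{6}$$

*proof.* Put

$$\delta=\tfrac12\min_{u\ne s}h(u),\qquad K=\prod_l(1+2w_l),\qquad \beta_0=\frac{\min\{1,\delta\}}{2K},\qquad \lambda=\frac{\beta_0}{K}.$$

Let $\eta_l=\mathbf 1\{u_l=s_l\}/x_l-1$ and $\xi_l=w_lR_l\eta_l$. By (1), $x_l(t+1)=x_l(1+\beta R_l\eta_l)$. Since $\beta w_l\le1$, we have $1+\beta\xi_l\ge0$, and Bernoulli's inequality gives

$$W(t+1)\ge W\prod_l(1+\beta\xi_l)=W+\beta D,\qquad D=W\sum_{\emptyset\ne J\subseteq\{1,2,3\}}\beta^{|J|-1}\prod_{l\in J}\xi_l .$$

By (2) and (5), $\sum_lE_t\xi_l=\frac12E_th(u)\ge\delta(1-Z)$. Given the history, the $\eta_l$ are independent, with $|\eta_l|\le1/x_l$ and $E_t|\eta_l|=2(1-x_l)\le2(1-Z)$. Since $W\le\prod_{l\in J}x_l$, every nonempty $J$ satisfies

$$W\prod_{l\in J}|\xi_l|\le\prod_{l\in J}w_l,\qquad E_t\prod_{l\in J}|\xi_l|\le(1-Z)\prod_{l\in J}2w_l .$$

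Summing over $J$, we obtain

$$|D|\le K,\qquad E_t|D|\le KW(1-Z),\qquad E_tD\ge(\delta-\beta K)W(1-Z)\ge\tfrac{\delta}{2}W(1-Z). \tag{7}$$

Now $|\lambda D|\le1$, and $e^{-y}\le1-y+y^2$ for $|y|\le1$. Thus

$$E_te^{-\lambda D}\le1-\lambda\bigl(\tfrac\delta2-\lambda K^2\bigr)W(1-Z)\le1 ,$$

so $e^{-\lambda W(t)/\beta}$ is a supermartingale. By Proposition 2, Theorem 1 applies. Hence $W(t)$ tends to $1$ with probability $\pi(s)$ and to $0$ with probability $1-\pi(s)$. By bounded convergence,

$$1-\pi(s)+\pi(s)e^{-\lambda/\beta}\le e^{-\lambda W(0)/\beta}.$$

This is the first inequality of (6). The second holds because $z\mapsto1-e^{-\lambda z/\beta}$ is concave, vanishes at $0$ and is less than $1$. Q.E.D.

For a strict saddle point $W=Z$, so (7) also yields the submartingale inequality in eq. (29) of [1].

## 5. Examples

The game in Table 4 of [1] has the strict saddle point $(1,1,1)$, and all its payoffs are at least $-0.9$. Suppose that all initial probabilities are positive. By Theorem 1, each of the eight plays is the limit with positive probability, whatever $\beta$ is. Thus "with positive probability" cannot be replaced by "with probability one". By Theorem 2, the probability of missing the saddle point is exponentially small in $1/\beta$. This is consistent with the simulations of [1], where failures occurred for $\beta=0.08$ but not for $\beta=0.04$.

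The next example shows that $Z$ itself need not be a submartingale when there are ties. Give each player two outputs. Let the payoff vector be $(1,-1,0)$ if $u_1=u_2=2$ and $(0,0,0)$ otherwise. Then $s=(1,1,1)$ is a saddle point which is not strict. Take independent responses and $x_l(0)=\frac12$. In the notation above, with $w_l=1$,

$$E_0[\xi_1+\xi_2]=0,\qquad E_0[\xi_1\xi_2]=\tfrac14\bigl(\tfrac14-\tfrac14-\tfrac14+0\bigr)=-\tfrac1{16},$$

while $\xi_3$ has mean zero and is independent of $(\xi_1,\xi_2)$. Hence $E[Z(1)]=(1-\beta^2/16)Z(0)<Z(0)$ for every $\beta$. The argument of [1] therefore does not apply, but Theorem 1 still gives $\pi(s)\ge 8^{-2/\beta}$.

## 6. Conclusions

The four convergence theorems of [1] follow from the single inequality (4), for every parameter, whenever the solution has positive initial probability and can reward each player. The proof of Theorem 1 uses neither the number of players nor the zero-sum condition, so it applies unchanged to any finite $N$ person game with reward probabilities (2).

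Convergence with positive probability therefore does not distinguish solutions from other plays. The game-theoretic conditions matter in Theorem 2, where a strict solution with positive initial probability is reached with probability tending to one as $\beta\to0$.

## Appendix

*Proof of Proposition 1*

Let $M^1(s)=-1$ and $x_1(0)<1$. Then $M^2(s)+M^3(s)=1$. Both terms are at most $1$, so both are nonnegative, and $c_2(s),c_3(s)\ge\frac12$.

Fix $T$. For $t\ge T$, let $B_t$ be the event that $Z(\tau)>1-\beta$ for all $T\le\tau\le t$. Let $l\in\{2,3\}$ and $q_l=1-x_l$. A reward for an output other than $s_l$ would give $x_l(t+1)\le1-\beta$. Hence on $B_{t+1}$

$$q_l(t+1)\le q_l(t)\bigl(1-\beta R_l\mathbf 1\{u=s\}\bigr).$$

On $B_t$, the event $\{u=s,\ R_l=1\}$ has conditional probability at least $(1-\beta)/2$. Since $B_{t+1}\subseteq B_t$,

$$E\bigl[q_l(t+1)\mathbf 1_{B_{t+1}}\bigr]\le\Bigl(1-\frac{\beta(1-\beta)}2\Bigr)E\bigl[q_l(t)\mathbf 1_{B_t}\bigr].$$

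So the numbers $\Pr(B_t\cap\{u_l(t)\ne s_l\})=E[q_l(t)\mathbf 1_{B_t}]$ have a finite sum.

If $Z(t)\to1$, then for some $T$ all the events $B_t$ occur. By the Borel–Cantelli lemma, almost surely on $\{Z(t)\to1\}$ the players $A_2$ and $A_3$ eventually choose only $s_2$ and $s_3$. From then on $A_1$ is never rewarded for $s_1$, so $x_1$ cannot increase. But $1-x_1(t)\ge(1-\beta)^t(1-x_1(0))>0$ at every instant, so $x_1$ cannot tend to $1$. Hence $\pi(s)=0$. Q.E.D.
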